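# How Stable Can the Linear Independence Kink Qualification Be Made in Abs-Linear Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear independence kink qualification (LIKQ) is known to hold at all feasible points for an open and dense set of abs-smooth problems. This paper determines how far that statement can be made quantitative for abs-linear problems with $s$ switching variables and $p$ inequality constraints. After a suitable shift of size $\varepsilon$ of the constant terms, LIKQ holds at all feasible points and survives every further shift of size
$$\varepsilon\,(1+\sqrt2)^{-s}\Big(\frac{1+\sqrt5}{2}\Big)^{-p},$$
up to a factor polynomial in the number of switches and constraints. Examples show that neither base can be improved. The optimal exponential rate is also found for every prescribed number of variables exceeding the number of equality constraints. If large coefficients are allowed, the examples resist all $C^1$-small perturbations. With bounded coefficients, the two bases remain optimal for $C^1$-small perturbations that respect the sparsity pattern.

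## 1 Introduction

A program built from smooth operations and absolute values can be described by the arguments $z_1,\dots,z_s$ of its absolute values, called switching variables or switches. The feasible set of an optimization problem given by such a program has the form
$$z=c(x,|z|,z),\qquad g(x,|z|,z)\ge0,\qquad h(x,|z|,z)=0,\tag{1}$$
with $n$ variables $x$, $p$ inequalities and $q$ equalities. The problem is *abs-smooth* if $c,g,h$ are smooth and *abs-linear* if they are affine. Abs-linear problems are the local models that algorithmic differentiation provides for abs-smooth ones [Gri13]. Under the *linear independence kink qualification* (LIKQ), optimality conditions can be tested in polynomial time [GW16, HS20].

Baumgärtner, Bethke, Shyshkanova and Walther [Bau+24, Theorem 16] proved that, for sufficiently smooth data, the problems satisfying LIKQ at all feasible points are dense and open in the strong Whitney topology. Density lets a small perturbation establish LIKQ, and openness lets LIKQ survive a second perturbation. Their result does not relate the sizes of the two. This relation matters whenever the data are rounded or activity is decided by a tolerance.

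Here the relation is determined for abs-linear problems, up to subexponential factors. Put
$$\gamma_1:=\frac{1+\sqrt5}2,\qquad\gamma_2:=1+\sqrt2 .$$
With probability at least $1/2$, a random shift of size $\varepsilon$ makes LIKQ stable under all shifts of size $\varepsilon\gamma_2^{-s}\gamma_1^{-p}$, up to a polynomial factor (Theorem 10). Conversely, for every $\eta>0$ and all large $s+p$ there is an abs-linear problem with a $C^1$-neighborhood, of a size depending only on $\eta$, in which *every* problem loses LIKQ under a shift of size $\mathrm e^{\eta(s+p)}\gamma_2^{-s}\gamma_1^{-p}$ (Theorem 17). In the worst case the two perturbations are therefore about $1.27s+0.69p$ binary digits apart. Both theorems are proved with matching rates for all $n>q$.

In these examples the coefficients of $x$ may be exponentially large. A variant with bounded coefficients and a well-conditioned evaluation attains $\gamma_2^{-s}\gamma_1^{-p}$ for perturbations that respect the sparsity pattern.

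Qualitative genericity results go back to [SR79] for smooth problems and [SS01] for complementarity constraints. For abs-linear functions without nested absolute values, genericity of LIKQ was observed in [Gri+15]. Quantitative versions of Sard's theorem originate in [Yom83]. In the present setting, a union bound over all sign patterns gives the order $3^{-s}2^{-p}$.

Among quantitative results on constraint qualifications, [BHP18] bounds the number of diagonal shifts for which a polynomial system violates the Mangasarian–Fromovitz condition, and [Hat26] studies the distance from a constraint system to a failure of the linear independence constraint qualification (LICQ). For linear programs with random right-hand sides, [Bac+25] shows that the expected number of feasible bases with large slacks is comparable to the expected number of all feasible bases. The present question concerns the worst vertex after the best perturbation. Its sharp rate appears to be new even for $s=0$, where LIKQ is LICQ.

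The proofs adapt several known ideas. Vertices are counted by a set-pair inequality, as in the proof of the upper bound theorem in [AK85]. Problems with many vertices come from mirroring a polytope, an idea from the theory of neighborly cubical spheres and polytopes [BBC97, JZ00]. Their vertices are spread evenly by arguments in the spirit of [ER65, Lue98]. Robustness comes from a covering property like that of blenders in dynamical systems [BD96].

Sections 2 and 3 collect the prerequisites from abs-smooth optimization and combinatorics. Section 4 analyzes random shifts, and Section 5 constructs the matching examples. Section 6 lists what remains open.

Throughout, $[k]:=\{1,\dots,k\}$, the unit vectors are $e_i$, and $\|\cdot\|$ is the maximum norm or its operator norm. The Jacobian with respect to the $i$-th argument is $\mathrm D_i$. For a $C^1$ function $\chi$, the maximum of $\|\chi\|$ and $\|\mathrm D\chi\|$ over the cube of radius $R$ about the origin is written $\|\chi\|_{C^1(R)}$.

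## 2 Prerequisites from abs-smooth optimization

Let $m:=s+p+q\ge1$. Since LIKQ does not involve the objective, a *problem* is a $C^1$ function
$$\phi=(c,g,h)\colon\mathbb R^n\times\mathbb R^s\times\mathbb R^s\to\mathbb R^m$$
such that $c_i(x,y,z)$ depends only on $x$ and on $y_j,z_j$ with $j<i$. Its components are called *rows*. For $b\in\mathbb R^m$, the problem $\phi+b$ is a *shift* of $\phi$.

Introduce slacks $r\in\mathbb R^p_{\ge0}$, write $v=(z,r)$ and $u=(x,v)$, and define
$$F(u):=(z,r,0)-\phi(x,|z|,z).$$
The feasible points of $\phi+b$ in the sense of (1) are identified with the solutions of $F(u)=b$. The *signature* of $u$ is
$$\sigma:=\operatorname{sign}(v)\in\{-1,0,1\}^s\times\{0,1\}^p,$$
and an index $i\in[s+p]$ is *active* if $v_i=0$. The points with signature $\sigma$ form a relatively open polyhedral cone $S_\sigma$, whose linear hull is denoted by $T_\sigma$.

With $\Sigma:=\operatorname{diag}(\operatorname{sign}z)$, let
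$$J_z:=(I-\mathrm D_2c\,\Sigma-\mathrm D_3c)^{-1}\mathrm D_1c,\qquad J_g:=\mathrm D_1g+(\mathrm D_2g\,\Sigma+\mathrm D_3g)J_z,$$
and define $J_h$ like $J_g$.

**Definition 1** (LIKQ and its radius). A feasible point satisfies *LIKQ* if the active rows of $J_z$ and $J_g$ together with all rows of $J_h$ are linearly independent. If, in addition, it has exactly $n-q$ active indices, it is a *regular vertex*. A vector $b$ is *bad* for $\phi$ if $\phi+b$ violates LIKQ at some feasible point. The *LIKQ radius* is
$$\rho(\phi):=\inf\{\|b\|: b\text{ is bad for }\phi\}.$$

LIKQ always fails at a point with more than $n-q$ active indices. The next lemma is a form of the computation in [Bau+24, Theorem 11].

**Lemma 2** (LIKQ as surjectivity). *A feasible point $u\in S_\sigma$ satisfies LIKQ if and only if the derivative $T_\sigma\to\mathbb R^m$ of $F|_{S_\sigma}$ at $u$ is onto.*

*Proof.* Replace $|z|$ by $\Sigma z$. Invertible row operations transform the Jacobian of the resulting function into
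$$\begin{bmatrix}-J_z&I&0\\-J_g&0&I\\-J_h&0&0\end{bmatrix}.$$
Restricting to $T_\sigma$ deletes the unit columns of the active indices. The remaining matrix has full row rank exactly if LIKQ holds. ∎

For an abs-linear problem, $F$ is affine on the closure $\bar S_\sigma$. Its linear part is denoted by $A_\sigma\colon T_\sigma\to\mathbb R^m$, and $K_\sigma:=F(\bar S_\sigma)$ is a closed polyhedron. A feasible point with signature $\sigma$ is a regular vertex exactly if $A_\sigma$ is bijective.

The first example shows that the radius can be exponentially small on a neighborhood of fixed size.

**Example 3** (one variable). Let $n=1$, $s\ge2$, $p=q=0$ and $0<\varepsilon\le1/3$. Consider the iterated tent map
$$c_1=x,\qquad c_2=0,\qquad c_{i+1}=1-(2-2\varepsilon)y_i\quad(2\le i<s).$$
Every problem $c+\chi$ with $\|\chi\|_{C^1(2)}\le\varepsilon$ satisfies
$$\rho(c+\chi)\le\delta:=2(2-3\varepsilon)^{2-s}.$$

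To see this, fix $x\in[-1,1]$ with $z_1=0$ and shift the second row by $\beta$. It suffices to make one more switch vanish. If $\delta>1$, some $|\beta|\le\varepsilon$ gives $z_2=0$.

Otherwise let $\beta\in[0,\delta]$. By induction, $|z_i(\beta)|\le1+\varepsilon$ for all $i$. Suppose that no $z_i$ with $i\ge2$ vanishes on this interval. Then each keeps its sign, and $\Delta_i:=|z_i(\delta)-z_i(0)|$ satisfies
$$\Delta_2=\delta,\qquad\Delta_{i+1}\ge(2-2\varepsilon)\Delta_i-\varepsilon\max_{j\le i}\Delta_j .$$
Inductively $\Delta_{i+1}\ge(2-3\varepsilon)\Delta_i\ge\Delta_i$, so $\Delta_s\ge2$. This is impossible for two numbers of equal sign and modulus at most $4/3$.

For $\varepsilon=0.01$ and $s=60$, the bound is below $2\cdot10^{-17}$.

The second example explains why the positive results below concern abs-linear problems.

**Example 4** (no bound for general smooth data). Let $n=s=1$ and $p=q=0$, and let $c_1\in C^\infty(\mathbb R)$ have every rational number as a critical value. Then $\rho(c+b)=0$ for all $b$.

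## 3 Prerequisites from combinatorics

For $a,b\ge0$ put $E(a,b):=(a+b)\ln(a+b)-a\ln a-b\ln b$, with $0\ln0=0$. This function is continuous, concave, positively homogeneous and nondecreasing in each argument, and $E(a,0)=0$. For integers it satisfies the standard estimate
$$\frac{\exp E(a,b)}{a+b+1}\le\binom{a+b}b\le\exp E(a,b).\tag{2}$$

An inactive inequality has one possible sign and an inactive switch has two. Accordingly, inequalities are called rows of *kind* $\lambda=1$ and switches rows of *kind* $\lambda=2$. Their numbers are $m_1:=p$ and $m_2:=s$.

**Definition 5** (rate function). For $\lambda\in\{1,2\}$, $\theta\in[0,1]$ and real $\nu\ge0$, let
$$H_\lambda(\theta):=(1-\theta)\ln\lambda+E(1-\theta,\theta/2),$$
$$\Gamma(\nu,s,p):=\max\Big\{\exp\sum_\lambda m_\lambda H_\lambda(\theta_\lambda):\ \theta_1,\theta_2\in[0,1],\ \sum_\lambda m_\lambda\theta_\lambda\le\nu\Big\}.$$
When $s$ and $p$ are clear, this is abbreviated to $\Gamma(\nu)$.

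**Lemma 6** (properties of the rate).

*a) One has $0\le H_\lambda\le\ln\gamma_\lambda<1$ and $2^s=\Gamma(0)\le\Gamma(\nu)\le\gamma_2^s\gamma_1^p$. The last inequality is an equality if*
$$\nu\ge(1-1/\sqrt2)s+(1-1/\sqrt5)p.$$

*b) For $\zeta\ge0$, one has $\Gamma(\nu+\zeta(s+p))\le\Gamma(\nu)\exp\big(2(s+p)E(1,\zeta)\big)$.*

*Proof.* a) Since $\lambda/\gamma_\lambda+1/\gamma_\lambda^2=1$, Gibbs' inequality gives
$$E(a,b)\le a\ln(\gamma_\lambda/\lambda)+2b\ln\gamma_\lambda,$$
with equality for $a=\lambda\gamma_\lambda b$. Hence $H_\lambda\le\ln\gamma_\lambda$, with equality at $\theta=2/(2+\lambda\gamma_\lambda)$. These are the two stated fractions.

b) Take a maximizer for the left-hand side. Decrease each $m_\lambda\theta_\lambda$ by $\zeta(s+p)$, stopping at zero. The result is admissible for $\Gamma(\nu)$. By concavity,
$$H_\lambda(\theta)-H_\lambda(\theta-\Delta)\le H_\lambda(\Delta)-H_\lambda(0)\le E(1,\Delta).$$
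So each of the two terms loses at most $E(m_\lambda,m_\lambda\Delta)\le(s+p)E(1,\zeta)$. ∎

The positive result rests on the following theorem.

**Theorem 7** (set pairs [Alo85]). *Let $X_1,X_2$ be disjoint sets. Let $P_j,Q_j\subseteq X_1\cup X_2$, $j\in[N]$, satisfy $|P_j\cap X_\lambda|\le a_\lambda$ and $|Q_j\cap X_\lambda|\le b_\lambda$. Suppose that $P_j\cap Q_j=\emptyset$ for all $j$ and $P_j\cap Q_l\ne\emptyset$ for all $j<l$. Then*
$$N\le\binom{a_1+b_1}{a_1}\binom{a_2+b_2}{a_2}.$$

The examples need the fact that weighted sums of any finite set fill an interval almost as efficiently as the digits of a number system.

**Lemma 8** (dense sums). *Let $\Xi\subset\mathbb R$ have $M\ge2$ elements. There is a constant $C$ such that, for every sufficiently large $L$ and suitable real $w_0,\dots,w_L$, each point of $[-M^L/L^C,M^L/L^C]$ is within distance $1$ of*
$$w_0+w_1\Xi+\dots+w_L\Xi .$$

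*Proof.* After an affine change, $0\in\Xi\subseteq[0,D]$ for an integer $D$, and distinct elements of $\Xi$ are at least $1$ apart. Let $k\ge2$ and $X:=M^k$, and draw $w$ uniformly from $[0,X]^k$.

For distinct $\xi,\xi'\in\Xi^k$, the probability of $|w^T(\xi-\xi')|<1$ is at most $2/X$. Thus, for some $w$, at most $3X$ ordered pairs $(\xi,\xi')$ satisfy $\lfloor w^T\xi\rfloor=\lfloor w^T\xi'\rfloor$. By the Cauchy–Schwarz inequality,
$$A:=\{\lfloor w^T\xi\rfloor:\xi\in\Xi^k\}$$
has at least $X/3$ elements. It lies in $[0,Q)$ for $Q:=2kDX$, so it has density at least $1/(6kD)$ modulo $Q$.

If a set misses a fraction $\beta$ of the residues, then its union with a uniformly random translate misses a fraction $\beta^2$ on average. Hence there are integers $a_1,\dots,a_j\in[0,Q)$ such that
$$A':=A+\{0,a_1\}+\dots+\{0,a_j\}\subseteq[0,(j+1)Q)$$
misses a fraction of at most $\exp(-2^j/(6kD))$. Since $\ln Q=O(k)$, this is less than $1/Q$ for some $j=O(\ln k)$. Then $A'$ meets every residue class. Adding $j$ copies of $\{0,Q\}$ gives a set containing all integers in $[jQ,(j+1)Q)$.

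Every set $\{0,a\}$ lies in a multiple of $\Xi$. Thus a sum of $k+2j$ multiples of $\Xi$ comes within $1$ of each point of an interval of length $Q\ge2M^k$. Center this interval by means of $w_0$. Finally, take $k=L-\lceil C'\ln L\rceil$ with $C'$ large enough, and set the unused weights to zero. ∎

## 4 The LIKQ radius after a random shift

The bad shifts on a generic line correspond to regular vertices of a problem with one more variable. The first step is therefore to count regular vertices, keeping the two kinds of rows apart.

**Lemma 9** (regular vertices). *An abs-linear problem with $n\ge q$ has at most $(m+1)^3\Gamma(n-q,s,p)$ regular vertices.*

*Proof.* Fix a signature $\tau$ without zeros, and let $\mathcal V_\tau$ be the finite set of regular vertices in $\bar S_\tau$. It lies in the zero set $Y$ of the affine extension of $F|_{\bar S_\tau}$. Choose a linear function $\ell$ that is injective on $\mathcal V_\tau$.

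Let $u\in\mathcal V_\tau$ have signature $\sigma$ and active set $I(u)$. Since $A_\sigma$ is bijective, the functions $u'\mapsto\tau_iv'_i$ with $i\in I(u)$ are affine coordinates on $Y$ with origin $u$. Therefore
$$\ell(u')-\ell(u)=\sum_{i\in I(u)}\mu_i(u)\,|v_i'|\qquad(u'\in\mathcal V_\tau)\tag{3}$$
for certain numbers $\mu_i(u)$. Let $I^-(u):=\{i\in I(u):\mu_i(u)<0\}$ and $I^+(u):=I(u)\setminus I^-(u)$, and let $N(u)$ be the set of inactive indices. By (3),
$$\ell(u')<\ell(u)\ \Rightarrow\ I^-(u)\cap N(u')\ne\emptyset,\qquad\ell(u')>\ell(u)\ \Rightarrow\ I^+(u)\cap N(u')\ne\emptyset.$$

The *type* of $u$ records the numbers $d_\lambda^\pm$ of indices of kind $\lambda$ in $I^\pm(u)$. These four numbers sum to $n-q$, so there are at most $(m+1)^3$ types. Fix a type and put $a_\lambda:=d_\lambda^-+d_\lambda^+$.

Order the vertices of this type by decreasing $\ell$ and apply Theorem 7 to the pairs $(I^-(u),N(u))$. By (2), their number is at most $\exp\sum_\lambda E(m_\lambda-a_\lambda,d_\lambda^-)$. The reverse order gives the same bound with $d_\lambda^+$. The geometric mean of the two bounds is, by concavity, at most
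$$\exp\sum_\lambda E(m_\lambda-a_\lambda,a_\lambda/2).$$

A regular vertex with $a_2$ active switches belongs to exactly $2^{a_2}$ of the $2^s$ sets $\mathcal V_\tau$. Count each occurrence with weight $2^{-a_2}$. Every type then contributes at most
$$2^{s-a_2}\exp\sum_\lambda E(m_\lambda-a_\lambda,a_\lambda/2)\le\Gamma(n-q).\qquad∎$$

**Theorem 10** (quantitative genericity). *Let $\phi$ be abs-linear, let $\nu:=\max\{n-q+1,0\}$, and let $b$ be uniformly distributed in $[-\varepsilon,\varepsilon]^m$. Then, for all $\varepsilon,\delta>0$,*
$$\mathbb P\big(\rho(\phi+b)\le\delta\big)\le2(m+1)^4\,\Gamma(\nu,s,p)\,\frac\delta\varepsilon\le2(m+1)^4\gamma_2^s\gamma_1^p\,\frac\delta\varepsilon .$$

*Proof.* Restricting $x$ to a complement of $\ker\mathrm D_1\phi$ does not change the bad vectors and does not increase $\nu$. So assume that $\mathrm D_1\phi$ is injective. Put $V:=(m+1)^3\Gamma(\nu)\ge8$. Call $K_\sigma$ a *wall* if $\sigma$ has exactly $\nu$ zeros. Walls are counted by their signatures, and each has dimension at most $n+s+p-\nu\le m-1$.

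*Every bad vector lies in a wall.* Let $b'$ be bad. By Lemma 2, $b'\in K_\sigma$ for some $\sigma$ such that $A_\sigma$ is not onto. The polyhedron $\{u\in\bar S_\sigma:F(u)=b'\}$ contains no line, because $\mathrm D_1\phi$ is injective. It therefore has a vertex, say with signature $\sigma'$.

The restriction $A_{\sigma'}$ of $A_\sigma$ is injective and not onto, so $\sigma'$ has at least $\nu$ zeros. Replacing its surplus zeros by ones gives a wall containing $b'$.

*There are at most $V^2$ walls.* By (2) and $E(k,a)\le2E(k,a/2)$, their number is
$$\sum_{a_1+a_2=\nu}2^{s-a_2}\binom s{a_2}\binom p{a_1}\le(m+1)\Gamma(\nu)^2\le V^2.$$

*Almost every line parallel to $e_i$ meets at most $V$ walls.* Consider the problem $\phi'(x,t,y,z):=\phi(x,y,z)+te_i$ in $n+1$ variables. By Lemma 2, its bad vectors lie in finitely many hyperplanes. Let $b'$ avoid these.

If $b'+te_i$ lies in a wall $K_\sigma$, then $\phi'+b'$ has a feasible point $(x,t,v)$ with $(x,v)\in\bar S_\sigma$. This point has at least $\nu$ active indices, and LIKQ permits at most $n+1-q$. Hence it is a regular vertex with signature exactly $\sigma$. Lemma 9 gives the claim.

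*The volume estimate.* Let $\pi_I$ delete the coordinates in $I$. Every compact convex set $G\subset\mathbb R^m$ satisfies
$$\operatorname{vol}(G+[-\delta,\delta]^m)=\sum_{I\subseteq[m]}(2\delta)^{|I|}\operatorname{vol}_{m-|I|}(\pi_IG),\tag{4}$$
as follows by adding one coordinate segment at a time. If $\rho(\phi+b)\le\delta$, then $b\in G_\sigma+[-\delta,\delta]^m$ for some wall, where $G_\sigma:=K_\sigma\cap[-\varepsilon-\delta,\varepsilon+\delta]^m$.

Sum (4) over the walls. The terms with $I=\emptyset$ vanish. For $|I|=1$, almost every point is covered by at most $V$ projections. For $|I|\ge2$, use the total number of walls. With $\vartheta:=\delta/\varepsilon$, this gives
$$\mathbb P(\rho(\phi+b)\le\delta)\le Vm\vartheta(1+\vartheta)^{m-1}+V^2\sum_{j\ge2}\binom mj\vartheta^j(1+\vartheta)^{m-j}.$$
Put $\omega:=Vm\vartheta$. If $\omega\le1/2$, then $m\vartheta\le1/16$, and the right-hand side is at most $\mathrm e^{2m\vartheta}(\omega+\omega^2/2)\le2\omega$. If $\omega>1/2$, the bound $2\omega$ is trivial. ∎

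On bounded regions, the same rate gives stability under nonlinear perturbations. Write $W:=\mathrm D_1\phi$ and $W':=[\mathrm D_2\phi\ \ \mathrm D_3\phi]$. Choose any $W^-$ with $WW^-W=W$, and put
$$\kappa:=1+\|W^-\|(1+\|W'\|).$$

**Corollary 11** ($C^1$ stability). *Let $\phi$ and $\nu$ be as in Theorem 10, and let $0<\varepsilon\le1\le R$. There is $b$ with $\|b\|\le\varepsilon$ such that every problem $\phi+b+\chi$ satisfies LIKQ at each feasible point with $\|v\|\le R$ at which*
$$\|\chi\|,\ \|\mathrm D\chi\|\le\frac{\varepsilon}{160(m+2)^5\kappa R\,\Gamma(\nu,s,p)} .$$

*Proof.* Append the inequality $g_0:=5mR-\sum_iy_i-\sum_jg_j\ge0$ to obtain a problem $\hat\phi$. Definition 5 and Lemma 6 a) give $\Gamma(\nu,s,p+1)\le2\Gamma(\nu,s,p)$. By Theorem 10, there is $\hat b=(b,b_0)$ with $\|\hat b\|\le\varepsilon$ and
$$\rho(\hat\phi+\hat b)>\delta:=\frac{\varepsilon}{8(m+2)^4\Gamma(\nu,s,p)}.$$
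Whenever $\|F(u)\|\le2$, the new slack $g_0+b_0$ differs from $5mR-\sum_i|v_i|$ by at most $3m$.

Let $u\in S_\sigma$ be a feasible point as in the statement. Then $\|F(u)-b\|\le\delta/2$, and the new slack is positive. Thus $(F(u),b_0)$ lies in the polyhedron $\hat K_{(\sigma,1)}$ belonging to $\hat\phi$. Every boundary point of this polyhedron is bad, since a point with LIKQ is mapped to the interior by Lemma 2. So $\hat K_{(\sigma,1)}$ contains the whole cube of radius $\delta$ about $\hat b$.

For each $a$ with $\|a\|\le\delta/2$, there is consequently $u'\in\bar S_\sigma$ with $A_\sigma(u'-u)=a$ and with a nonnegative new slack. This implies $\|v'\|\le8mR$, and hence
$$\|v'-v\|\le9mR,\qquad\|W(x'-x)\|\le10mR(1+\|W'\|).$$
Replacing $x'-x$ by $W^-W(x'-x)$ gives a preimage of $a$ of norm at most $10m\kappa R$. Therefore $A_\sigma$ stays onto under every perturbation of norm less than $\delta/(20m\kappa R)$. The function $\chi$ perturbs it by at most $\|\mathrm D\chi\|$, so Lemma 2 applies. ∎

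## 5 Sharpness of the rate

Many vertices alone do not force a small radius. The corresponding bad shifts must be evenly spread, and they must remain so under perturbation. The construction starts from small problems with many vertices, turns these vertices into digits, and links the digits into a long expansion.

A problem is *of kind* $\lambda$ if all its rows are of kind $\lambda$.

**Lemma 12** (blocks). *Let $d$ be even, $2\le d<k$ and $\lambda\in\{1,2\}$. There is an abs-linear problem of kind $\lambda$ with at most $d+1$ variables and at most $k+1$ rows whose number of regular vertices is at least*
$$\lambda^{k-d}\binom{k-d/2}{d/2}\ge\frac{\exp(kH_\lambda(d/k))}{k+1}.$$

*Proof.* The polar of a cyclic $d$-polytope with $k$ vertices is a simple polytope
$$P=\{w\in\mathbb R^d:\ell_i(w)\ge0,\ i\in[k]\}$$
with $\frac k{k-d/2}\binom{k-d/2}{d/2}$ vertices, see [Zie95]. Choose affine coordinates in which $\ell_i(w)=w_i$ for $i\le d$. For $\lambda=1$, take $g_i=\ell_i$.

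For $\lambda=2$ and a large number $K$, take
$$c_i=x_i\quad(i\le d+1),\qquad c_{i+1}=K\big(y_i-\ell_i(y_1,\dots,y_d)\big)\quad(d<i\le k).$$
Let $w^*$ be a vertex of $P$ with active set $I$. Let $\sigma$ be one of the $2^{k-d}$ signatures with zero set $I\cup\{k+1\}$. On $T_\sigma$ write $z_i=\sigma_iy_i$, with $y_i=0$ whenever $\sigma_i=0$.

The first $d+1$ switching equations determine $x$. The others form the square linear system
$$y_i-\ell_i(y_1,\dots,y_d)=\sigma_{i+1}y_{i+1}/K\qquad(d<i\le k)$$
for the unknowns $y_i$, $i\in[k]\setminus I$. With $1/K$ replaced by $0$, it has the unique solution $y_i=\ell_i(w^*)>0$. For large $K$, it therefore remains nonsingular and has a positive solution. This gives a regular vertex with signature $\sigma$, and one $K$ serves all these signatures. The inequality in the statement follows from (2). ∎

**Definition 13** (stages). A *stage* of kind $\lambda$ consists of an abs-linear problem $\psi$ of that kind, an affine function $\xi$ of its variables, and a number $\Lambda\ge2$. It is required that every point of $[-2\Lambda,2\Lambda]$ be within distance $1$ of the value of $\xi$ at some regular vertex of $\psi$.

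**Lemma 14** (efficient stages). *For every $\zeta>0$ there are an integer $B$ and a finite collection of stages with the following property. For each $\lambda\in\{1,2\}$ and $\theta\in[0,1]$, the collection contains a stage of kind $\lambda$ with at most $B-1$ rows, at most $(\theta+\zeta)B-1$ variables, and*
$$\ln(\Lambda/2)\ge(H_\lambda(\theta)-\zeta)B.$$

*Proof.* For $k\ge4$, choose an even $d\in[2,k-1]$ with $|d-\theta k|\le2$. Let $M\ge2$ be the number of regular vertices of the corresponding block. Since $H_\lambda$ is uniformly continuous, a single large $k$ ensures
$$\ln M\ge(H_\lambda(\theta)-\zeta/2)(k+2),\qquad d+2\le(\theta+\zeta)(k+2)$$
for all $\lambda$ and $\theta$. Only finitely many blocks occur.

A feasible point is determined by $x$, so some linear function of $x$ takes $M$ distinct values at the regular vertices of the block. Let $\Xi$ be the set of these values. Let $\psi$ consist of $L$ copies of the block in disjoint variables. Every $L$-tuple of regular vertices of the block is a regular vertex of $\psi$.

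For large $L$, Lemma 8 provides $\xi$ with $2\Lambda=M^L/L^C\ge4$. The claims hold with $B:=L(k+2)$ once $L$ is large enough for all the blocks. ∎

**Definition 15** (chains). Let $(\psi_j,\xi_j,\Lambda_j)$, $j\in[J]$, be stages in disjoint variables $x^j$, with those of kind $2$ listed first. Their *chain* has the variables $t_0,x^1,t_1,\dots,x^J,t_J$ and the following rows, in this order:
$$t_0;\qquad\psi_j,\quad t_j-\Lambda_jt_{j-1}+\xi_j(x^j)\quad(j=1,\dots,J);\qquad t_J .$$
The $J+2$ rows outside the $\psi_j$ are called *links*.

The variable $t_0$ and the first link have *level* $0$. The variables $x^j,t_j$, the rows of $\psi_j$ and the link following them have level $j$, and the last link has level $J$. A link of level $j\ge1$ has the kind of stage $j$, and the first link has the kind of stage $1$.

A perturbation $\chi$ is *ordered* if the perturbed chain is a problem and each component of $\chi$ of level $j$ depends only on variables and switches of level at most $j$. Finally, put $\Pi:=\prod_{j\in[J]}(\Lambda_j/2)$.

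If all links are active, then $t_0=\sum_j\xi_j(x^j)/(\Lambda_1\cdots\Lambda_j)$ and $t_0=0$. So the vertices of the stages act as digits, and a good approximation of zero is a near failure of LIKQ. The next lemma shows that this persists under perturbation, with constants independent of $J$.

**Lemma 16** (chains stay close to degeneracy). *For every finite collection of stages there are $0<\varepsilon\le1\le R$ with the following property. Let $\phi^0$ be a chain of stages from the collection, and let $\chi$ be ordered with $\|\chi\|_{C^1(R)}\le\varepsilon$. Then, for some $|\beta|\le6/\Pi$, the problem $\phi^0+\chi+\beta e_1$ has a feasible point with $\|u\|\le R$ and with more active indices than variables.*

*Proof.* Let $R:=5+\max\|\bar u\|$, where $\bar u$ ranges over the regular vertices of the stages in the collection. The point will have all links active, so their entries in $v$ are set to zero.

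Let $u_j=(x^j,v^j)$ and $F_j$ belong to $\psi_j$, and put $U_j:=(t_0,u_1,t_1,\dots,u_j,t_j)$. Since $\chi$ is ordered, the feasibility equations read
$$\beta=-t_0-\chi_0(t_0),\tag{5}$$
$$F_j(u_j)=\chi_j(U_j),\qquad t_j=\Lambda_jt_{j-1}-\xi_j(x^j)-\chi_j'(U_j)\qquad(j\in[J]),\tag{6}$$
$$t_J+\chi''(U_J)=0.\tag{7}$$
Here $\chi_0,\chi_j,\chi_j',\chi''$ are the components of $\chi$ with $y=|z|$ inserted. On the cube of radius $R$ they are bounded by $\varepsilon$ and $\varepsilon$-Lipschitz. Compose them with the coordinatewise projection onto this cube, so that both bounds hold globally. The solution found below lies in the cube and thus solves the original equations.

*Solving one level.* Let $\bar u=(\bar x,\bar v)$ be a regular vertex of $\psi_j$ with signature $\sigma$. On $S_\sigma$ one has $F_j(u_j)=A_\sigma(u_j-\bar u)$. Substituting $u_j=\bar u+A_\sigma^{-1}\chi_j(U_j)$ into $\xi_j$ turns (6) into
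$$(u_j,t_j)=\big(\bar u,\ \Lambda_jt_{j-1}-\xi_j(\bar x)\big)+G(U_j).\tag{8}$$
The supremum and the Lipschitz constant of $G$ are at most $C_0\varepsilon$, where $C_0$ depends only on the collection. Choose $\varepsilon\le1$ such that $C_0\varepsilon$ is smaller than $1/4$ and than every nonzero $|\bar v_i|$ occurring in the collection.

By the contraction principle, (8) has a unique solution for each $U_{j-1}$, and it depends continuously on $U_{j-1}$. Its component $u_j$ lies in $T_\sigma$ and within $C_0\varepsilon$ of $\bar u$. So $u_j$ has signature $\sigma$, and (6) holds.

*Choosing the vertices.* Start from a zero $t^*\in[-1,1]$ of $t+\chi_0(t)$, and set $t_0=t^*$. Given $|t_{j-1}|\le2$, Definition 13 provides a regular vertex with $|\Lambda_jt_{j-1}-\xi_j(\bar x)|\le1$. The solution of (8) then satisfies $|t_j|\le2$. This selects one vertex for every level.

*Moving the initial value.* Keep these vertices, and solve (8) successively from $t_0=t^*+\alpha$. Denote the solution by $U_j(\alpha)$, and let $\Delta_j:=t_j(\alpha)-t_j(0)$. For $\alpha\ne0$, the claim is
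$$\|U_j(\alpha)-U_j(0)\|=|\Delta_j|,\qquad\Delta_j/\Delta_{j-1}\ge\Lambda_j/2.\tag{9}$$
The first identity is clear for $j=0$. Assume it for $j-1$, and put $\omega:=\|U_j(\alpha)-U_j(0)\|$. By (8),
$$\|u_j(\alpha)-u_j(0)\|\le\omega/4,\qquad|\Delta_j-\Lambda_j\Delta_{j-1}|\le\omega/4.$$
Thus $\omega\le\Lambda_j|\Delta_{j-1}|+\omega/4$, which gives $\omega/4\le\Lambda_j|\Delta_{j-1}|/2$. Both parts of (9) follow, because $\Lambda_j\ge2$.

Consequently $\Delta_J/\alpha\ge\Pi$. Since $|t_J(0)|\le2$ and $|\chi''|\le1$, the intermediate value theorem gives a solution of (7) with $|\alpha|\le3/\Pi$. There $|\Delta_J|\le3$, so (9) yields $\|U_J(\alpha)\|\le R$. Define $\beta$ by (5). Then $|\beta|\le2|\alpha|\le6/\Pi$.

Each $\psi_j$ has as many active indices as variables. In addition, there are $J+2$ active links and only $J+1$ variables $t_j$. ∎

**Theorem 17** (the rate cannot be improved). *For every $\eta>0$ there are $\varepsilon,C>0$ such that the following holds whenever $s+p\ge C$.*

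*a) For every $n\ge1$ there is an abs-linear problem $\phi$ with at most $n$ variables, at most $s$ switches, at most $p$ inequalities and no equalities such that every problem $\phi+\chi$ with $\|\chi\|_{C^1(C)}\le\varepsilon$ satisfies*
$$\rho(\phi+\chi)\le\frac{\mathrm e^{\eta(s+p)}}{\Gamma(n+1,s,p)}.$$

*b) There is an abs-linear problem $\phi^0$ with at most $s+p$ variables, at most $s$ switches, at most $p$ inequalities and no equalities whose coefficients are bounded by $C$. After elimination of the switches, each of its rows is a $C$-Lipschitz function of at most $C$ variables. If $\|\chi\|_{C^1(C)}\le\varepsilon$ and each $\chi_i$ depends only on arguments occurring in $\phi_i^0$, then*
$$\rho(\phi^0+\chi)\le\mathrm e^{\eta(s+p)}\gamma_2^{-s}\gamma_1^{-p}.$$

*Proof.* Here $m=s+p$. Choose $\zeta>0$ with $\zeta+2E(1,2\zeta)\le\eta/2$. Take $B$ and the stages from Lemma 14, and take $\varepsilon$ and $R$ from Lemma 16. Decrease $\varepsilon$ so that $\varepsilon\le1/3$ and $2-3\varepsilon\ge2\mathrm e^{-\eta/4}$. The constant $C\ge R$ is taken sufficiently large below.

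a) Suppose first that $n+1\le2\zeta m$. Lemma 6 gives $\Gamma(n+1)\le2^s\mathrm e^{\eta m/2}$. For $s\ge2$, Example 3 gives a radius of at most $8\cdot2^{-s}\mathrm e^{\eta s/4}$, which suffices for large $m$. For $s\le1$, take the inequality $x\ge0$ twice. Then $-\chi(0)$ is bad, so the radius is at most $1$, which again suffices.

Now suppose that $\nu:=n+1-2\zeta m>0$. Let $\theta_1,\theta_2$ attain $\Gamma(\nu)$. Form a chain $\phi^0$ from
$$J_\lambda:=\max\{0,\lfloor(m_\lambda-2)/B\rfloor\}$$
copies of the stage belonging to $(\lambda,\theta_\lambda)$. For large $m$, there is at least one stage. The chain has at most $m_\lambda$ rows of kind $\lambda$, and its number of variables is at most
$$1+\sum_\lambda(\theta_\lambda+\zeta)m_\lambda\le n+2-\zeta m\le n.$$
Since $m_\lambda-B-2\le J_\lambda B\le m_\lambda$ and $0\le H_\lambda\le1$,
$$\ln\Pi\ge\ln\Gamma(\nu)-\zeta m-2(B+2).\tag{10}$$
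By Lemma 6 b), the right-hand side is at least $\ln\Gamma(n+1)-\eta m/2-2(B+2)$. So it suffices to obtain a radius of at most $7/\Pi$.

To admit arbitrary perturbations, put $N:=R\Pi$ and
$$\phi(x,y,z):=\phi^0(Nx,y,z).$$
Given $\chi$, let $\hat\chi(x,y,z):=\chi(0,y,z)$. This perturbation is ordered: a switching row sees only earlier switches, and all inequality rows come after all switches. Lemma 16 gives $\beta$ and a feasible point $(x,v)$ of $\phi^0+\hat\chi+\beta e_1$. Then $(x/N,v)$ is feasible for $\phi+\chi+b$, where
$$b:=\beta e_1+\chi(0,|z|,z)-\chi(x/N,|z|,z),\qquad\|b\|\le\frac6\Pi+\frac{\varepsilon R}N\le\frac7\Pi.$$
This point has more active indices than variables, so it violates LIKQ.

b) Take the chain $\phi^0$ constructed in the same way with $\nu:=m$, and do not rescale it. It has fewer variables than rows. The bounds on its rows hold because the stages come from a finite collection and no link is an argument of another row. The stated perturbations are ordered. Lemma 16, inequality (10) and $\Gamma(m)=\gamma_2^s\gamma_1^p$ prove the claim. ∎

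The two theorems determine the best radius that a shift can guarantee. Define
$$\rho^*(n,s,p,q):=\inf_\phi\ \sup_{\|b\|\le1}\rho(\phi+b),$$
where $\phi$ ranges over all abs-linear problems with exactly these dimensions.

**Corollary 18** (the optimal rate). *Uniformly in $n>q$, as $s+p\to\infty$,*
$$\frac1{4(m+1)^4}\le\rho^*(n,s,p,q)\,\Gamma(n-q+1,s,p)\le\mathrm e^{o(s+p)}.$$
*If $n-q\ge0.3s+0.56p$, then $\Gamma(n-q+1,s,p)=(1+\sqrt2)^s\big(\frac{1+\sqrt5}2\big)^p$.*

*Proof.* The lower bound follows from Theorem 10, and the last statement from Lemma 6 a).

For the upper bound, take the problem of Theorem 17 a) with $n-q$ in place of $n$. Divide its constant terms by $\varepsilon$. By positive homogeneity, this divides all bad vectors by $\varepsilon$. Fill up the dimensions with unused variables, constant rows of value $2$, and $q$ equalities $x_i=0$ in new variables.

After a shift of norm at most $1$, the added rows can still be satisfied, and they do not affect a linear dependence among the original rows. Hence $\rho^*\Gamma\le\mathrm e^{\eta(s+p)}/\varepsilon$ for large $s+p$. Since $\eta>0$ is arbitrary and $\varepsilon$ depends only on $\eta$, the bound follows. ∎

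**Remark 19** (stability in the $C^1$ norm). The rate in Corollary 11 is optimal as well, because $R$ and $\kappa$ are bounded in terms of $\eta$ for the problems of Theorem 17. The violating points satisfy $\|v\|\le C$, and $\|W'\|$ is bounded. In a chain, each variable of a stage occurs as a row, and the $t_j$ are recovered from the links backwards, dividing by $\Lambda_j\ge2$ at each step. Thus $W$ has a bounded left inverse, which the rescaling only makes smaller. For the two one-variable problems this is immediate.

## 6 Conclusion and Outlook

For abs-linear problems, the density and openness of LIKQ at all feasible points hold with an exponential loss between the two, and this loss is unavoidable. With enough variables, each switch costs a factor $1+\sqrt2$ and each inequality a factor $(1+\sqrt5)/2$. Equality constraints only reduce the effective dimension and enter the polynomial factor.

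Three questions remain open. The first is whether the factor $\mathrm e^{o(s+p)}$ in Corollary 18 can be made polynomial. The second concerns problems with bounded coefficients that may be repaired by arbitrary $C^1$-small perturbations. Without constraints, Theorem 10 and Example 3 place the base of that rate between $2$ and $1+\sqrt2$, but do not determine it. The third is how much larger the radius becomes when LIKQ is required only at local minimizers.
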